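# Reusing a Secret Block Structure over Gaussian Channels: Eavesdropping without a Message Prior and Precoding against Low-Degree Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secretly shared partition of the transmit coordinates lets a legitimate receiver decode block-sparse messages from very few measurements. Known attacks on a reused partition are tied to one message distribution, so a better choice of messages might be expected to protect it. We bound the protection offered by every choice that is independent of an $M\times N$ Gaussian fading channel. Suppose that the blocks have at least polylogarithmic length, that the active blocks of each message cover at most $k$ coordinates, and that $M\ge\alpha k$ for a fixed $\alpha>1$. Then, with high probability, a polynomial-time eavesdropper decodes all but $\widetilde O((N/k)^2)$ messages of any sequence, with an error of the order of the noise. A version holds over a static channel, for peak-limited, pairwise incoherent messages and $k\ge N^{\Omega(1)}$. In the other direction, we construct a precoder for a transmitter who knows a noiseless fading channel common to both receivers. For uniformly distributed payloads, $N=k^2$ and $M/k$ close enough to one, low-degree tests cannot tell its output from white noise during any prescribed polynomial number of transmissions.

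## 1. Introduction

Physical layer security seeks to derive privacy from the channel itself. Compressed sensing is a natural tool for this purpose, but most schemes keep the sensing matrix secret [3], and reusing that matrix exposes them to plaintext attacks [4]. Ferreira Da Costa and Mitra [1] proposed to leave the matrix public and to hide a *block structure* instead. A receiver who knows the blocks needs only a constant number of measurements per active coordinate [5, 6], and the constant approaches one for long blocks [7]. Basis pursuit without the blocks needs an additional logarithmic factor.

The value of such a key depends on how long it can be reused. An attack based on fourth order moments is given in [1], and is developed into a spectral clustering method in [2]. Both papers leave open the trade-off between the communication rate and the lifespan of the key. Both also assume that the blocks are activated independently and filled with Gaussian symbols. Work on learning groups from several regression problems likewise relies on a generative model [8].

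The messages, however, are designed by the transmitter. She can correlate the activity of different blocks, fill blocks only partially, or bury a weak message under a strong decoy. The partition may then be unidentifiable. We ask whether any such strategy keeps the messages private.

### 1.1. Linear Inverse Problem Based Privacy

Alice sends $x_1,\dots,x_L\in\mathbb R^N$ to Bob under a single key. Eve observes
$$y_\ell=A_\ell x_\ell+\sigma w_\ell,\qquad \ell=1,\dots,L. \tag{1}$$
The matrices $A_\ell\in\mathbb R^{M\times N}$, with $M<N$, have i.i.d. $\mathcal N(0,1)$ entries. The noise vectors $w_\ell$ are independent standard Gaussians, and $\sigma\ge0$. The channel is *fading* if the $A_\ell$ are independent, and *static* if they are all equal. The noiseless static channel is the model of [1], up to scaling. Eve knows the matrices and all numerical parameters.

When $\sigma=0$, exhaustive search almost surely recovers a fixed $k$-sparse vector from $M>k$ measurements. We are therefore concerned with efficient eavesdroppers. As usual, solving an explicit linear, second-order cone or semidefinite program of polynomial size counts as a polynomial-time step.

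### 1.2. Contributions and Paper Organization

Section 2 states the main result, Theorem 2. Over a fading channel, with blocks of at least polylogarithmic length and any fixed redundancy $\alpha>1$, Eve decodes all but $\widetilde O((N/k)^2)$ messages of every sequence chosen independently of the channel. Theorem 3 treats static channels under peak and incoherence conditions. To our knowledge, these are the first guarantees near $M=k$ for an arbitrary unknown partition that use no probabilistic model of the signals.

Section 3 presents the attack, which never estimates the key. It builds a convex set that contains the true energy profile of the messages, and all of whose elements are nearly supported on the active blocks. The constraints are a dual form of the Peng–Wei clustering relaxation [10]. Arguing about every feasible point and then selecting a well-spread one is an idea from list-decodable and semirandom estimation [11, 12].

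Section 4 considers an Alice who knows a noiseless fading channel. When $M/k\to\alpha\in(1,(1+1/q)^2)$, she can match $2q$ spectral moments of white noise at the cost of a constant number of symbols per message. Theorem 8 bounds the resulting advantage of every low-degree test. The construction is a form of quiet planting [13, 14], and Gaussian quadrature was used to match moments in [15]. Proofs are given in the appendices.

### 1.3. Notation

We set $\lambda=\log(NL)$, and $\widetilde O$ hides powers of $\lambda$. The dimension $N$ is always assumed large in terms of the fixed parameters. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere, and $A_S$ is the submatrix with columns in $S$. For a matrix $H$, we write $H_i$ for its $i$th row, $\|H\|_{\max}$ for its largest absolute entry, and $\|H\|_1$ for the sum of its absolute entries. The sum of its entries over a set $\Omega$ is $H(\Omega)$. Unmarked norms are Euclidean.

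## 2. Privacy with Arbitrary Block-Sparse Messages

### 2.1. Alice's encoding

The key is a partition $\mathcal B$ of $\{1,\dots,N\}$ into blocks of length at least $d$. Fix $k$ with $d\le k\le M/\alpha$, and put $p=k/N$. A sequence of messages is *admissible* if each $x_\ell$ is supported on a union $S_\ell$ of blocks with $|S_\ell|\le k$.

In Sections 2 and 3, the key and the messages are deterministic. By conditioning, the results cover every random choice that is independent of Eve's channel and noise.

### 2.2. Decoding from a support estimate

If $|S_\ell|=k$ and $M$ is proportional to $k$, least squares on the true set $S_\ell$ has an error of order $\sigma$. This is our benchmark for Bob. An approximation $T$ of $S_\ell$ can be exploited through the program of Vaswani and Lu [9].

Let $\epsilon=\min(\alpha-1,1)/2$ and $M_0=\lceil(1+\epsilon)k\rceil$. Denote by $A^0_\ell$ and $y^0_\ell$ the first $M_0$ rows of (1), and define
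$$\hat x_\ell(T)\in\operatorname*{arg\,min}_{v}\ \|v_{T^c}\|_1\quad\text{such that}\quad\|y^0_\ell-A^0_\ell v\|\le2\sigma\sqrt{M_0}. \tag{2}$$
Put $s=\lfloor k\lambda^{-3}\rfloor$. Let $\operatorname{tail}_\ell(T)$ be the $\ell_1$ norm of $(x_\ell)_{T^c}$ after its $s$ entries of largest magnitude are removed.

**Proposition 1 (Decoding from an approximate support).** *Suppose that $k\ge\lambda^4$. There is $K_0=K_0(\alpha)\ge1$ such that, with probability at least $1-N^{-2}$,*
$$\|\hat x_\ell(T)-x_\ell\|\le\max\Big\{K_0\sigma,\ \frac{4\lambda}{\sqrt k}\operatorname{tail}_\ell(T)\Big\} \tag{3}$$
*simultaneously for all $\ell$ and all $T$ with $|T\setminus S_\ell|\le s$.*

### 2.3. Vulnerability under key reuse

**Theorem 2 (Fading channel).** *There is an absolute constant $C$ with the following property. For each $\alpha>1$ there are a constant $K$ and a polynomial-time eavesdropper such that, if $d\ge\lambda^C$, then for every key and every admissible sequence the following holds with probability at least $1-1/N$. Eve outputs estimates of all but at most*
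$$L_{\rm crit}=\lambda^Cp^{-2}$$
*messages, and every estimate that she outputs satisfies $\|\hat x_\ell-x_\ell\|\le K\sigma$.*

Recovery is therefore exact when $\sigma=0$, whatever the dynamic range of the messages. Moreover, $k$ is only an upper bound on the support size, so Eve may always take $k=\lfloor M/\alpha\rfloor$. However far Alice lowers her rate, one key protects at most $\widetilde O((N/M)^2)$ messages.

Over a static channel, the snapshots must differ in order to help Eve: repeating a message without noise reveals nothing new. We use a deterministic incoherence condition.

**Theorem 3 (Static channel).** *Fix $\alpha>1$, $\gamma\in(0,1)$ and $c_0\ge1$, and let $\delta=\lambda^{-c_0}$. There are $C=C(\gamma,c_0)$ and $K=K(\alpha)$ with the following property. Suppose that $d\ge\lambda^C$, that $k\ge N^\gamma$, and that the admissible messages satisfy*
$$\|x_\ell\|_\infty\le1,\qquad|\langle x_\ell,x_{\ell'}\rangle|\le kN^{-\gamma}\quad(\ell\ne\ell'). \tag{4}$$
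*Then, with probability at least $1-1/N$, a polynomial-time eavesdropper outputs estimates of all but at most $\lambda^Cp^{-2}$ messages, each with error at most $K(\sigma+\delta\sqrt k)$.*

*If each message has at most $k\lambda^{-4}$ nonzero entries of magnitude below $\delta$, the error $K\sigma$ is achievable.*

By Hoeffding's inequality, independent random signs give the second condition in (4) with high probability once $k\ge N^{3\gamma}$. The supports and the magnitudes in $[0,1]$ can be arbitrary. The last condition of the theorem holds for any fixed finite constellation. It also holds with high probability for Gaussian symbols scaled by $1/\lambda$, with $c_0=6$.

## 3. Eavesdropping via a Semidefinite Program

### 3.1. Structure of the Moments

Eve divides the rows not used in (2) into *probes* of $m=\lceil k\lambda^{-5}\rceil$ rows each. Since $M-M_0\ge\epsilon k-1$, she has at least $12\lambda^4$ probes. Each is used only once.

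Consider one probe and $n\le L$ of the snapshots, relabeled $1,\dots,n$. Eve holds sets $T_\ell$ and observations
$$z_\ell=G_\ell e_\ell+\sigma_\ell w_\ell\in\mathbb R^m,$$
where $G_\ell$ and $w_\ell$ consist of the rows of the probe. The vector $e_\ell$ will be a message or a rescaled decoding error. We treat $e_\ell,\sigma_\ell,T_\ell$ as deterministic and assume that
$$\|e_\ell\|^2+\sigma_\ell^2\le2k,\qquad|e_{i\ell}|\le\mathbf 1_{i\in S_\ell}\quad\text{for }i\notin T_\ell. \tag{5}$$
There are two cases.

- **(F)** The channel is fading. We set $t=2$.
- **(S)** The channel is static, $k\ge N^\gamma$, all $T_\ell$ are empty, and the $e_\ell$ satisfy (4). We fix an even integer $t\ge30/\gamma$.

Define $H\in\mathbb R^{N\times n}$ by $H_{i\ell}=0$ for $i\in T_\ell$, and otherwise by
$$H_{i\ell}=\binom mt^{-1}\sum_{J\subset\{1,\dots,m\},\ |J|=t}\ \prod_{a\in J}(G_\ell)_{ai}\,z_{a\ell}. \tag{6}$$
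Its mean is $\bar H_{i\ell}=e_{i\ell}^t\mathbf 1_{i\notin T_\ell}$. Thus $\bar H$ has entries in $[0,1]$ and is supported on
$$\Omega=\{(i,\ell):i\in S_\ell\},\qquad|\Omega|\le\kappa:=kn.$$
Write $W=H-\bar H$. Let $P$ be the orthogonal projector that averages a vector over each block. It appears only in the analysis.

**Proposition 4 (Structure of the fluctuations).** *Assume (5), and either (F) or (S). Fix $c\ge1$ and let $\eta=\lambda^{-c}$. There is $C$, depending only on $c$ and, in case (S), on $\gamma$, such that the following holds with probability at least $1-(NL)^{-3}$ whenever $d\ge\lambda^C$ and $n\ge\lambda^Cp^{-2}$. We have*
$$\max\{1,\|W\|_{\max}\}\le\eta d,\qquad\|PW\|_{\max}\le\eta, \tag{7}$$
*and there are $\bar\tau_i\ge0$ with*
$$\sum_i\bar\tau_i\le\eta\kappa,\qquad\Big|\sum_\ell W_{i\ell}\Big|\le\bar\tau_i,\qquad|\langle W_i,W_j\rangle|\le\bar\tau_i\quad(j\ne i). \tag{8}$$

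The scale $p^{-2}$ comes from (8). An average row has at most $pn$ active entries, while the inner product of two noise rows is of order $\sqrt n$, up to logarithms.

### 3.2. Estimation of the Supports

Let $\mathcal F$ be the set of $F\in[0,1]^{N\times n}$ for which there exist a symmetric matrix $\Gamma$ and $\tau\in\mathbb R^N_+$ such that
$$\begin{gathered}(H-F)(H-F)^{\mathsf T}\preceq\Gamma,\qquad\Gamma_{ii}\le\|H_i\|^2+d\tau_i,\qquad\Gamma_{ij}\le\tau_i\quad(j\ne i),\\ \sum_i\tau_i\le4\eta\kappa,\qquad\sum_{i,\ell}F_{i\ell}\le\sum_{i,\ell}H_{i\ell}+\eta\kappa.\end{gathered} \tag{9}$$
By a Schur complement, these are semidefinite constraints, and $\mathcal F$ is convex. With $\theta=\eta^{1/4}$, Eve computes
$$\hat F\in\operatorname*{arg\,max}_{F\in\mathcal F}\ \sum_{i,\ell}\min(F_{i\ell},2\theta),\qquad T'=\{(i,\ell):\hat F_{i\ell}>\theta\}. \tag{10}$$

**Lemma 5 (Every feasible point respects the key).** *Suppose that (7) and (8) hold with $\eta\le1/2$. Then $\bar H\in\mathcal F$, and every $F\in\mathcal F$ satisfies $F(\Omega^c)\le7\theta^2\kappa$. Moreover,*
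$$|T'\setminus\Omega|+\bar H\big((T')^c\big)\le16\,\theta\kappa.$$

Let $T'_\ell=\{i:(i,\ell)\in T'\}$. We measure the false detections and the missed energy in snapshot $\ell$ by
$$\operatorname{err}_\ell=|T'_\ell\setminus S_\ell|+\sum_{i\notin T_\ell\cup T'_\ell}e_{i\ell}^t.$$
Applying Proposition 4 and Lemma 5 with $\theta=\lambda^{-c-1}$ gives the following.

**Corollary 6 (Support estimation).** *Assume (5), and either (F) or (S). For every $c\ge1$ there is $C$ such that, if $d\ge\lambda^C$ and $n\ge\lambda^Cp^{-2}$, one probe yields sets $T'_\ell$ with*
$$\frac1n\sum_\ell\operatorname{err}_\ell\le k\lambda^{-c}$$
*with probability at least $1-(NL)^{-3}$.*

### 3.3. Decoding with a Finite Number of Snapshots

Corollary 6 detects only the larger entries, and only for most snapshots. The inner loop of Algorithm 1 descends through the amplitude scales. The outer loop halves the number of undecoded messages.

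---

**Algorithm 1: Eavesdropping over a fading channel**

Initially all messages are pending. Run $\lceil\log_2L\rceil$ epochs. At the start of each epoch, set all $T_\ell=\emptyset$. Then run the following round $Q=\lfloor2k/s\rfloor+1$ times on the pending messages.

1. Compute $v_\ell=\hat x_\ell(T_\ell)$.
2. On a fresh probe, with rows $G_\ell$ and outputs $y'_\ell$, compute $r_\ell=y'_\ell-G_\ell v_\ell$ and $\hat\nu_\ell=\|r_\ell\|/\sqrt m$. If $\hat\nu_\ell\le2(K_0+1)\sigma$, output $v_\ell$ and remove $\ell$ from the pending set.
3. Stop if at most $L_{\rm crit}$ messages are pending.
4. Put $\beta_\ell=\lambda^4\hat\nu_\ell/\sqrt k$. Add to $T_\ell$ every coordinate at which $v_\ell+G_\ell^{\mathsf T}r_\ell/m$ exceeds $\beta_\ell$ in magnitude.
5. On another fresh probe, subtract the contribution of $(v_\ell)_{T_\ell}$ and divide by $2\beta_\ell$. This gives observations of $e_\ell=(x_\ell-(v_\ell)_{T_\ell})/(2\beta_\ell)$. Apply Corollary 6 with $c=20$, and add $T'_\ell$ to $T_\ell$.

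---

Appendix D shows that this algorithm proves Theorem 2, and that a simpler variant proves Theorem 3.

## 4. Privacy with Channel Knowledge

We now allow the messages to depend on the channel. Throughout this section, the channel is fading and noiseless, common to Bob and Eve, and known to Alice. We fix an integer $q\ge1$ and assume that
$$k\to\infty,\qquad M/k\to\alpha,\qquad1<\alpha<(1+1/q)^2. \tag{11}$$
The key is a uniformly random labeled partition into blocks of length $d$. The labels of the $k/d$ active blocks follow any fixed schedule.

### 4.1. Alice's precoding

Consider one transmission, with active set $S$, and let $\Sigma=A_SA_S^{\mathsf T}/k$. White noise has a component in $\ker\Sigma$, which no input supported on $S$ can produce. Alice removes this component and redistributes its energy so that the first $2q$ spectral moments are unchanged.

The spectrum of $\Sigma$ converges to the Marchenko–Pastur law $\mu$ [19]. This law has an atom of mass $1-1/\alpha$ at zero and a density that is positive in the interior of
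$$I_\alpha=[(\sqrt\alpha-1)^2,(\sqrt\alpha+1)^2].$$
Cut $I_\alpha$ into $B$ intervals of equal mass. Let $\bar m_b$ be the conditional mean of $(1,x,\dots,x^{2q-1})$ on the $b$th interval, and let $m_0=(1,0,\dots,0)$.

**Lemma 7 (Moment matching).** *Under (11), there is $B=B(\alpha,q)$ such that $\bar m_1,\dots,\bar m_B$ span $\mathbb R^{2q}$, and there are real numbers $\bar v_b$ with*
$$\sum_{b=1}^B\bar v_b\bar m_b=m_0,\qquad\frac1B+(\alpha-1)\bar v_b>0\quad\text{for all }b.$$

Split the ordered nonzero eigenvalues of $\Sigma$ into $B$ consecutive groups of sizes $k/B+O(1)$. Let $V_1,\dots,V_B$ be the corresponding invariant subspaces, and let $V_0=\ker\Sigma$. A standard Gaussian vector decomposes as
$$g=\sum_{b=0}^B\sqrt{\omega_b}\,u_b,$$
where the $\omega_b$ are independent chi-squared variables and the $u_b$ are independent and uniform on the unit spheres of the $V_b$.

Alice's *payload* is $(u_1,\dots,u_B)$, expressed in an agreed eigenbasis. We assume that the payloads are independent and uniformly distributed, as is the case for normalized Gaussian symbols. Each has $k-B$ real degrees of freedom. Alice draws $u_0$ and the $\omega_b$ herself.

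Put $m_b=(u_b^{\mathsf T}\Sigma^ju_b)_{j=0}^{2q-1}$. For a small constant $\varepsilon_0$, let $\mathcal G$ be the event
$$|\omega_0/k-(\alpha-1)|\le\varepsilon_0,\qquad|\omega_b/k-1/B|\le\varepsilon_0,\quad\|m_b-\bar m_b\|\le\varepsilon_0\quad(b\ge1).$$
On $\mathcal G$, set $v_0=-1$, and let $(v_1,\dots,v_B)$ be the solution of $\sum_{b\ge1}v_bm_b=m_0$ nearest to $\bar v$. By Lemma 7 and continuity, we can fix $\varepsilon_0$ so that this solution exists, is bounded, and satisfies $\omega_b+\omega_0v_b>0$ for all $b\ge1$. Outside $\mathcal G$, set every $v_b=0$. Define
$$g(\xi)=\sum_{b=0}^B\sqrt{\omega_b+\xi\omega_0v_b}\ u_b,\qquad0\le\xi\le1. \tag{12}$$
Since $\sum_{b\ge0}v_bm_b=0$, we have $\|g(\xi)\|=\|g\|$.

Alice draws an independent $\varrho\ge0$ with $\varrho^2\sim\chi^2_M$ and makes the channel output equal to
$$y=\varrho\,g(1)/\|g\|.$$
On $\mathcal G$, this vector lies in the range of $A_S$, and she sends its unique preimage supported on $S$. Bob recovers each $u_b$ by normalizing the projection of $y$ on $V_b$. Outside $\mathcal G$, she sends a dense preimage, which Bob detects as an erasure.

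Bob may be given the schedule. When $d=k$ he does not need it, since he can test each of the $N/k$ blocks.

### 4.2. Privacy Guarantees under Multiple Snapshots

Let $\mathbb P$ be the law of $(A_\ell,y_\ell)_{\ell\le L}$ under this scheme. Let $\mathbb Q$ be the law under which the $y_\ell$ are white Gaussian noise, independent of the channels. A *test of degree $D$* is a function $f\in L^2(\mathbb Q)$ that is a polynomial of total degree at most $D$ in the entries of the matrices. Its dependence on $y_1,\dots,y_L$ is arbitrary. This class contains the moment statistics of [1, 2] and the entries of (6), at constant degree.

**Theorem 8 (Privacy against low-degree tests).** *In the setting of this section, there is $C=C(\alpha,q)$ such that the following holds for large $k$. Each transmission is block-sparse and delivers its payload exactly, except with probability $e^{-k/C}$. If $D\le\sqrt k$ and*
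$$\Delta:=C\,Lk\,(p+D/k)^{2q}\le1,$$
*then every test of degree $D$ satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le\Delta\operatorname{Var}_{\mathbb Q}(f).$$

Substituting $p=1/k$ gives the following.

**Corollary 9 (Any polynomial lifespan against low-degree tests).** *In the same setting, let $d=k$ and $N=k^2$, and fix $\varepsilon\in(0,1)$. If $L\le p^{-(2q-1)+\varepsilon}$, then the means under $\mathbb P$ and $\mathbb Q$ of any test of degree at most $k^{\varepsilon/(4q)}$ differ by $o(1)$ standard deviations under $\mathbb Q$.*

For example, $\alpha<9/4$ allows nearly $p^{-3}$ transmissions, and $\alpha<16/9$ allows nearly $p^{-5}$. With the same parameters, Theorem 2 breaks every channel-independent scheme after $\widetilde O(p^{-2})$ transmissions. The guarantee for the precoder improves as the redundancy *decreases*. This is the opposite of the trade-off suggested in [1] for Bernoulli–Gaussian messages.

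Low-degree bounds are a standard form of evidence for computational hardness [16], but Theorem 8 is not a security proof against all polynomial-time algorithms. We also do not prove that the exponent $2$ in Theorem 2 is optimal. Coherent messages and precoding over static channels remain to be studied.

## Appendix A. Proof of Proposition 1

Gordon's theorem [17] states that, for a closed subset $\mathcal C$ of the unit sphere and a standard Gaussian matrix $A$ with $M_0$ rows,
$$\min_{h\in\mathcal C}\|Ah\|\ge\sqrt{M_0-1}-\mathbb E\max_{h\in\mathcal C}\langle g,h\rangle-u$$
with probability at least $1-e^{-u^2/2}$. Here $g$ is a standard Gaussian vector.

Take for $\mathcal C$ the unit vectors with $\|h_{S_\ell^c}\|_1\le\sqrt k/\lambda$. The expectation is at most $\sqrt k+\sqrt{2k\log(2N)}/\lambda=(1+o(1))\sqrt k$. Hence there is $c_\alpha>0$ such that, with probability at least $1-N^{-2}$ and for every $\ell$,
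$$\|h_{S_\ell^c}\|_1\le\frac{\sqrt k}{\lambda}\|h\|\quad\Longrightarrow\quad\|A^0_\ell h\|\ge c_\alpha\sqrt k\,\|h\|, \tag{13}$$
and $x_\ell$ is feasible in (2). We work on this event and drop the index $\ell$.

Let $h=\hat x(T)-x$, and let $V$ index the $s$ largest entries of $x$ outside $T$. Optimality in (2) gives $\|h_{(T\cup V)^c}\|_1\le\|h_V\|_1+2\operatorname{tail}(T)$. Therefore
$$\|h_{S^c}\|_1\le\|h_{T\setminus S}\|_1+2\|h_V\|_1+2\operatorname{tail}(T)\le3\sqrt s\,\|h\|+2\operatorname{tail}(T).$$
If $\|h\|>4\lambda\operatorname{tail}(T)/\sqrt k$, the right-hand side is at most $\sqrt k\|h\|/\lambda$. Then (13) and $\|A^0h\|\le4\sigma\sqrt{M_0}$ give $\|h\|\le K_0\sigma$. ∎

## Appendix B. Proof of Proposition 4

Constants $C_t$ depend only on $t$. We use Gaussian hypercontractivity [18]: a polynomial $f$ of degree $D$ in Gaussian variables satisfies $\|f\|_{L^r}\le(r-1)^{D/2}\|f\|_{L^2}$ for $r\ge2$.

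*Expansion.* Call $(i,\ell)$ a position if $i\notin T_\ell$. The matrix $W$ vanishes elsewhere. At each position, put
$$\zeta^{(a)}_{i\ell}=\big((G_\ell)_{ai}z_{a\ell}-e_{i\ell}\big)/\sqrt k.$$
These variables are centered and, by (5), have bounded fourth moments. The arrays $\zeta^{(a)}$ are i.i.d. over the rows $a$. For distinct positions, Isserlis' formula gives
$$k\,\mathbb E[\zeta_{i\ell}\zeta_{j\ell'}]=\begin{cases}\mathbf 1_{\ell=\ell'}\,e_{i\ell}e_{j\ell}&\text{in case (F)},\\ \mathbf 1_{i=j}\langle e_\ell,e_{\ell'}\rangle+e_{i\ell'}e_{j\ell}&\text{in case (S)}.\end{cases} \tag{14}$$
All these covariances are thus at most $\rho$ in magnitude, where $\rho=m^{-1/3}$ in case (F) and $\rho=m^{-1/3}+N^{-\gamma}$ in case (S).

Expanding the products in (6) yields
$$W_{i\ell}=\sum_{r=1}^t\binom tr\binom mr^{-1}(km)^{r/2}e_{i\ell}^{t-r}\,U^r_{i\ell},\qquad U^r_{i\ell}=m^{-r/2}\sum_{|J|=r}\prod_{a\in J}\zeta^{(a)}_{i\ell}. \tag{15}$$
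The coefficients are at most $C_t\lambda^{5t/2}$ in magnitude. If $e_{i\ell}=0$, only the term $r=t$ is present. Since $\mathbb E(U^r_{i\ell})^2\le C_t$, the second and fourth moments of $W_{i\ell}$ are at most $\Lambda_0:=C_t\lambda^{10t}$.

*Mixed moments.* For two or four distinct positions $\pi_b$, we claim that
$$\Big|\mathbb E\prod_bU^{r_b}_{\pi_b}\Big|\le C_t\,\rho^{\frac12\sum_br_b}. \tag{16}$$
Expand the product over sets of rows $J_b$. A term vanishes if some row belongs to exactly one of these sets. Group the other terms according to the number of rows in each cell of the Venn diagram of the $J_b$. There are at most $C_t$ groups.

A row that belongs to exactly $j$ sets has at most $m$ possible values and carries the normalization $m^{-j/2}$. For $j=2$, its contribution is at most $\rho$. For $j\in\{3,4\}$, it is $O(m^{1-j/2})=O(\rho^{j/2})$, because $\rho\ge m^{-1/3}$. Multiplying over the rows proves (16).

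Let $i\ne j$ and $\ell\ne\ell'$. After enlarging the constant in $\Lambda_0$, it follows that
$$\mathbb E[W_{i\ell}W_{j\ell}],\qquad\mathbb E[W_{i\ell}W_{i\ell'}],\qquad\mathbb E[W_{i\ell}W_{j\ell}W_{i\ell'}W_{j\ell'}]$$
are at most $\Lambda_0\rho$ in magnitude. If $i\notin S_\ell\cap S_{\ell'}$, the last two are at most $\Lambda_0N^{-2}$, for the following reasons.

- In case (F) they vanish. Different snapshots are independent, and by (14) and (15), $\mathbb E[W_{i\ell}W_{j\ell}]=0$ whenever $e_{i\ell}=0$.
- In case (S), one factor has order $r_b=t$, so the bound is $\Lambda_0\rho^{t/2}$. For large $C$ we have $m\ge\sqrt k$. Hence $\rho\le2N^{-\gamma/6}$ and $\rho^{t/2}\le N^{-2}$.

*Conclusion.* Let $n_i=|\{\ell:i\in S_\ell\}|$, so that $\sum_in_i\le\kappa$. Summing the preceding bounds gives
$$\max\Big\{\mathbb E\langle W_i,W_j\rangle^2,\ \mathbb E\Big(\sum_\ell W_{i\ell}\Big)^2\Big\}\le\Lambda_0\Big(n+\frac{n^2}{N^2}+n_i^2\rho\Big),\qquad\mathbb E(PW)_{i\ell}^2\le\Lambda_0\Big(\frac1d+\rho\Big).$$
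The quantities to be controlled are at most $3(NL)^2$ polynomials of degree at most $4t$. By hypercontractivity with $r=6\lambda$ and Markov's inequality, each exceeds $e(6\lambda)^{2t}$ times its $L^2$ norm with probability at most $(NL)^{-6}$.

Put $\Lambda=\lambda^{8t}$. With the required probability,
$$\|W\|_{\max}\le\Lambda,\qquad\|PW\|_{\max}\le\Lambda(d^{-1/2}+\sqrt\rho),$$
and the last two bounds of (8) hold with $\bar\tau_i=\Lambda(\sqrt n+n/N+n_i\sqrt\rho)$. Finally,
$$\sum_i\bar\tau_i\le\Lambda\kappa\Big(\frac1{p\sqrt n}+\frac1k+\sqrt\rho\Big).$$
Since $N\ge k\ge d\ge\lambda^C$ and $p^2n\ge\lambda^C$, a large enough $C$ gives (7) and (8). ∎

## Appendix C. Proof of Lemma 5

*Feasibility.* By (7) and $0\le\bar H\le1$,
$$\big|\|H_i\|^2-\|W_i\|^2\big|\le3\eta d\,\|\bar H_i\|_1. \tag{17}$$
Since $\|\bar H\|_1\le\kappa$, the matrix $F=\bar H$ satisfies (9) with $\Gamma=WW^{\mathsf T}$ and $\tau_i=\bar\tau_i+3\eta\|\bar H_i\|_1$.

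*Mass outside $\Omega$.* Let $F\in\mathcal F$, and put $Z=\sum_iP_{ii}\|H_i\|^2$. The matrix $P$ is positive semidefinite and entrywise nonnegative. Its rows sum to one, and $P_{ii}\le1/d$. Hence (9) gives
$$\|P(H-F)\|_F^2\le\langle P,\Gamma\rangle\le Z+2\sum_i\tau_i\le Z+8\eta\kappa.$$
On the other hand, (8) and (17) give
$$\|PW\|_F^2\ge\sum_iP_{ii}\|W_i\|^2-\eta\kappa\ge Z-4\eta\kappa.$$
The last constraint of (9), with (8), implies $\|F\|_1\le\|\bar H\|_1+2\eta\kappa$. In particular $\|\bar H-F\|_1\le3\kappa$. Expanding $H-F=W+(\bar H-F)$, we obtain
$$\|P(\bar H-F)\|_F^2\le12\eta\kappa+2\|PW\|_{\max}\|\bar H-F\|_1\le18\eta\kappa.$$
Each $S_\ell$ is a union of blocks, so $P\mathbf 1_\Omega=\mathbf 1_\Omega$. By Cauchy–Schwarz,
$$\|\bar H\|_1-F(\Omega)=\langle\mathbf 1_\Omega,P(\bar H-F)\rangle\le\sqrt{18\eta}\,\kappa.$$
Therefore $F(\Omega^c)\le(2\eta+\sqrt{18\eta})\kappa\le7\theta^2\kappa$. Applying this to $\hat F$ gives $|T'\setminus\Omega|\le7\theta\kappa$.

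*Coverage.* Let $\psi$ be the objective in (10), and let $F'=(1-\theta)\hat F+\theta\bar H\in\mathcal F$. At every entry, $\min(F',2\theta)\ge(1-\theta)\min(\hat F,2\theta)$. Outside $T'$ we have $F'\le2\theta$, so the two sides differ there by exactly $\theta\bar H$. Thus
$$\psi(\hat F)\ge\psi(F')\ge(1-\theta)\psi(\hat F)+\theta\,\bar H\big((T')^c\big).$$
It follows that $\bar H((T')^c)\le\psi(\hat F)\le2\theta|\Omega|+\hat F(\Omega^c)\le9\theta\kappa$. ∎

## Appendix D. Proofs of Theorems 2 and 3

### D.1. Fading channel

Algorithm 1 has at most $2\lambda$ epochs of $Q\le3\lambda^3$ rounds, so it uses at most $12\lambda^4$ probes. Each probe is independent of everything computed before it, and we condition on that past.

*A single round.* Put $h_\ell=x_\ell-v_\ell$ and $\nu_\ell^2=\|h_\ell\|^2+\sigma^2$. The entries of $r_\ell$ are i.i.d. $\mathcal N(0,\nu_\ell^2)$. The $i$th coordinate of $G_\ell^{\mathsf T}r_\ell/m$ is an average of $m$ independent variables with mean $h_{i\ell}$ and subexponential norm $O(\nu_\ell)$. By Bernstein's inequality, with probability at least $1-(NL)^{-3}$, all pending messages satisfy
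$$\frac{\nu_\ell}2\le\hat\nu_\ell\le2\nu_\ell,\qquad\Big\|v_\ell+\frac{G_\ell^{\mathsf T}r_\ell}m-x_\ell\Big\|_\infty\le O\big(\nu_\ell\sqrt{\lambda/m}\big)\le\beta_\ell. \tag{18}$$
Every output therefore has error at most $4(K_0+1)\sigma$.

For a message that remains pending, $\beta_\ell>0$. By (18), step 4 adds only coordinates of $S_\ell$, and afterwards $|x_{i\ell}|\le2\beta_\ell$ outside $T_\ell$. In step 5 we have $\sigma_\ell=\sigma/(2\beta_\ell)$ and
$$\|e_\ell\|^2+\sigma_\ell^2\le k+\frac{\nu_\ell^2}{4\beta_\ell^2}\le2k.$$
Thus (5) holds for every pending message, whatever the quality of $T_\ell$. Step 3 ensures that there are enough snapshots for Corollary 6.

By a union bound, Proposition 1 and all uses of (18) and Corollary 6 succeed with probability at least $1-1/N$. We work on this event.

*A single epoch.* Call a message *unlucky* in a round if $\operatorname{err}_\ell>k\lambda^{-16}$. At most a fraction $\lambda^{-4}$ of the pending messages are unlucky in each round. Hence at most half of those pending at the start of an epoch are ever unlucky in it. We show that all the others are decoded, unless the algorithm stops first.

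Suppose that a message is never unlucky and stays pending throughout the epoch. Drop its index. At all times, $|T\setminus S|\le Qk\lambda^{-16}\le s$, so (3) applies.

Consider any round. Since the message is not output, (18) gives $\nu>(K_0+1)\sigma$. Hence $\|h\|>K_0\sigma$ and $\nu\le2\|h\|$. By (3), $\operatorname{tail}(T)>0$. Let $V$ index the $s$ largest entries of $x$ outside $T$ at the start of the round, and let $x^*$ be the smallest of their magnitudes. Then $x^*>0$, $V\subset S$, and $\operatorname{tail}(T)\le kx^*$. Using (3) again,
$$2\beta\le\frac{8\lambda^4\|h\|}{\sqrt k}\le32\lambda^5x^*\le\lambda^6x^*.$$
Each coordinate of $V$ that is still outside $T$ at the end of the round therefore contributes at least $\lambda^{-12}$ to $\operatorname{err}$. There are at most $k\lambda^{-4}\le s/2$ such coordinates.

So every round adds at least $s/2$ new elements of $S$ to $T$. This contradicts $Qs/2>k$. Each completed epoch thus halves the pending set, which proves Theorem 2. ∎

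### D.2. Static channel

If $\sigma^2>k$, the zero estimate suffices. Otherwise, Eve repeats the following step while more than $\lambda^Cp^{-2}$ messages are pending, for at most $\lceil\log_2L\rceil$ steps.

She applies Corollary 6, case (S), to the pending vectors $e_\ell=x_\ell$, using a fresh probe and $c=t(c_0+2)$. She then computes $v_\ell=\hat x_\ell(T'_\ell)$ and obtains $\hat\nu_\ell$ from another fresh probe. She outputs $v_\ell$ if $\hat\nu_\ell\le2\Theta$, where $\Theta=(K_0+1)\sigma+\delta\sqrt k$.

Neither Proposition 1 nor (18) requires independence between snapshots. We work on the same good event as before. Every output then has error at most $4\Theta$.

At least half of the pending messages satisfy $\operatorname{err}_\ell\le2k\lambda^{-c}\le s$. For these, Hölder's inequality gives
$$\operatorname{tail}_\ell(T'_\ell)\le k^{1-1/t}(2k\lambda^{-c})^{1/t}\le2k\delta\lambda^{-2}.$$
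By (3), they have $\nu_\ell\le\Theta$ and are output. The pending set is halved at each step, which proves the first assertion.

Under the additional hypothesis, each of these messages has at most $k\lambda^{-4}+2k\lambda^{-c}\delta^{-t}\le s$ nonzero entries outside $T'_\ell$. Its tail is zero, and the same argument applies with $\Theta=(K_0+1)\sigma$. ∎

## Appendix E. Proofs of Lemma 7 and Theorem 8

Constants in this appendix depend only on $\alpha$ and $q$.

### E.1. Proof of Lemma 7

The Jacobi matrix of $\mu$ has diagonal $(1,1+\alpha,1+\alpha,\dots)$ and off-diagonal entries $\sqrt\alpha$ [20]. The Gaussian quadrature with $q$ nodes has positive weights and is exact up to degree $2q-1$. Its nodes are the eigenvalues of the leading $q\times q$ submatrix $J_q$.

These nodes lie in the interior of $I_\alpha$. They are smaller than $(1+\sqrt\alpha)^2$ because the adjacency matrix of a path has norm less than two. They are larger than $(\sqrt\alpha-1)^2$ because the $j$th leading minor of $\alpha^{-1/2}\big(J_q-(\sqrt\alpha-1)^2I\big)$ equals $j+1-j\sqrt\alpha$. By (11), this is positive for all $j\le q$.

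Consequently, every nonzero polynomial of degree at most $2q-1$ that is nonnegative on $I_\alpha$ has positive $\mu$-integral. Otherwise it would have $q$ double zeros.

We claim that, for large $B$, the vector
$$m^*=\alpha\int(1,x,\dots,x^{2q-1})\,d\mu=(\alpha-1)m_0+\frac1B\sum_{b=1}^B\bar m_b$$
is interior to the cone generated by $\bar m_1,\dots,\bar m_B$. If not, separation gives, for arbitrarily large $B$, a polynomial $f_B$ of degree at most $2q-1$ with unit coefficient vector, nonnegative mean on each of the $B$ intervals, and $\int f_B\,d\mu\le0$. The lengths of the intervals tend uniformly to zero. A subsequential limit is therefore nonzero and nonnegative on $I_\alpha$, with nonpositive integral. This is a contradiction.

Hence the $\bar m_b$ span $\mathbb R^{2q}$, and $m^*=\sum_bc_b\bar m_b$ with all $c_b>0$. Take $\bar v_b=(c_b-1/B)/(\alpha-1)$. ∎

### E.2. Reliability

By the Marchenko–Pastur theorem and the Gaussian tail bound for $\|A_S\|$, the average of the $j$th powers of the eigenvalues in group $b$ converges in probability to the corresponding coordinate of $\bar m_b$. Each ordered singular value of $A_S/\sqrt k$ is a $k^{-1/2}$-Lipschitz function of $A_S$. Gaussian concentration therefore makes any fixed deviation of these averages exponentially unlikely in $k$.

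Given $A_S$, these averages are the means of the coordinates of $m_b$. Concentration on the spheres of the $V_b$, together with chi-squared concentration, gives $\Pr(\mathcal G^c)\le e^{-k/C}$.

### E.3. One snapshot

Let $\hat y=y/\|y\|$. The law of $(A_S,\hat y)$ is invariant under $(A_S,\hat y)\mapsto(OA_SO',O\hat y)$ for orthogonal matrices $O$ and $O'$. The norm $\|y\|=\varrho$ is independent of this pair. Hence $y$ is standard Gaussian, whatever the key. The columns outside $S$ are independent of $(A_S,y)$.

For a unit vector $u$, define the conditional law of $A_S$ given $\hat y=u$ by rotation invariance. The $j$th *chaos* is the span of the Hermite polynomials of total degree $j$ in an $M\times k$ standard Gaussian matrix. Let $\phi_{j,u}$ be the element of this space such that
$$\langle\phi_{j,u},f\rangle=\mathbb E[f(A_S)\mid\hat y=u]\qquad\text{for all }f\text{ in the }j\text{th chaos}.$$
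Inner products and norms of functions refer to the Gaussian measure. We have $\phi_{0,u}=1$, and $\phi_{j,u}=0$ for odd $j$. The norm $\|\phi_j\|:=\|\phi_{j,u}\|$ does not depend on $u$.

We use the first fundamental theorem for the orthogonal group [21]: its invariant tensors are spanned by the products of Kronecker deltas associated with pairings of the indices. The next proof also uses the classical device of extrapolating a polynomial from a short interval.

**Lemma 10 (Size of the chaos components).** *We have $\phi_{2n,u}=0$ for $1\le n<2q$, and $\|\phi_{2n}\|^2\le C(16k)^{n/(2q)}$ for all $n\ge1$.*

*Proof.* The polynomial $\phi_{2n,u}$ is invariant under right rotations and under left rotations that fix $u$. It is therefore a combination of contractions in which column indices are paired, and row indices are either paired or contracted with $u$. Each contraction is a multiple of a product
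$$\prod_i\operatorname{tr}(\Sigma^{a_i})\prod_ju^{\mathsf T}\Sigma^{b_j}u,\qquad\sum_ia_i+\sum_jb_j\le n.$$
By rotation invariance, the coefficients can be chosen independently of $u$.

Put $u(\xi)=g(\xi)/\|g\|$ and $\Phi(\xi)=\mathbb E\,\phi_{2n,u(\xi)}(A_S)$. By (12), the quantity $u(\xi)^{\mathsf T}\Sigma^ju(\xi)$ is affine in $\xi$, and it is constant for $j<2q$. Hence $\Phi$ is a polynomial of degree at most $r=\lfloor n/(2q)\rfloor$.

Since $g$ is independent of $A_S$, we have $\Phi(0)=0$. By the definition of $\phi_{2n,u}$, we have $\Phi(1)=\|\phi_{2n}\|^2$. This proves the first assertion.

Now let $0\le\xi\le k^{-1/2}$. We claim that the law of $(A_S,g(\xi))$ has a density of bounded $L^2$ norm with respect to the law of $(A_S,g)$. The event $\mathcal G^c$ contributes a density bounded by one.

For the contribution of $\mathcal G$, condition on $A_S$ and on the $u_b$. The map $\omega\mapsto\omega'=\omega+\xi\omega_0v$ is then linear, with determinant $1-\xi$. With $k_b=\dim V_b$, the density $\varphi$ of $\omega$ satisfies
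$$\log\varphi(\omega)=\text{const}+\sum_b\Big[\Big(\frac{k_b}2-1\Big)\log\omega_b-\frac{\omega_b}2\Big].$$
On $\mathcal G$, every $\omega_b$ is of order $k$, and $\|\omega'-\omega\|=O(\sqrt k)$. The $b$th partial derivative of $\log\varphi$ at $\omega$ is $O((|\omega_b-k_b|+1)/k)$. Its Hessian is $O(1/k)$ on the segment from $\omega$ to $\omega'$. Taylor's formula gives
$$\log\frac{\varphi(\omega)}{\varphi(\omega')}\le C+C\sum_b\frac{|\omega_b-k_b|}{\sqrt k}.$$
The squared $L^2$ norm of this contribution equals $(1-\xi)^{-1}\mathbb E[\mathbf 1_{\mathcal G}\,\varphi(\omega)/\varphi(\omega')]$. It is bounded, by the chi-squared moment generating function. This proves the claim.

Cauchy–Schwarz now gives $|\Phi(\xi)|\le C\|\phi_{2n}\|$ on $[0,k^{-1/2}]$. By the extremal property of Chebyshev polynomials, a polynomial of degree at most $r$ that is bounded by one on $[0,h]$, with $h\le1$, is at most $(4/h)^r$ at the point $1$. Hence
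$$\|\phi_{2n}\|^2=\Phi(1)\le C(4\sqrt k)^r\|\phi_{2n}\|.\qquad∎$$

**Lemma 11 (Overlapping supports).** *If $|S|=|S'|=k$, $|S\cap S'|=j$ and $n^2\le k/4$, then*
$$0\le\langle\phi_{2n,u}(A_S),\phi_{2n,u}(A_{S'})\rangle\le2\Big(\frac{j+2n}k\Big)^n\|\phi_{2n}\|^2.$$

*Proof.* The function $\phi_{2n,u}$ is symmetric in the columns. The inner product is thus the squared norm of its conditional expectation given $j$ columns.

Identify the chaos isometrically with symmetric tensors of order $2n$ over $\mathbb R^M\otimes\mathbb R^k$. The conditional expectation restricts every column index to $j$ values. For each fixed choice of the row indices, the remaining tensor is $O(k)$-invariant. It therefore has the form $\sum_\pi c_\pi\delta_\pi$, where $\pi$ runs over the pairings of $2n$ points.

Let $\mathsf G_j$ be the Gram matrix of the $\delta_\pi$ in dimension $j$. Its entries are nonnegative, its diagonal entries equal $j^n$, and each of its rows sums to $j(j+2)\cdots(j+2n-2)$. Hence $\mathsf G_j\preceq(j+2n)^nI$.

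In dimension $k$, the row sums are at most $k^ne^{n^2/k}\le\frac32k^n$. Diagonal dominance gives $\mathsf G_k\succeq\frac12k^nI$. Comparing $c^{\mathsf T}\mathsf G_jc$ with $c^{\mathsf T}\mathsf G_kc$ and summing over the row indices proves the lemma. ∎

### E.4. Multiple snapshots

Under both laws, $Y=(y_1,\dots,y_L)$ is standard Gaussian. Under $\mathbb P$ it is independent of the key, and the matrices are independent given $Y$ and the key. Expand a test $f$ of degree $D$ in Hermite polynomials of the matrices. Then
$$\mathbb E_{\mathbb P}[f\mid Y]-\mathbb E_{\mathbb Q}[f\mid Y]=\Big\langle f,\ \sum_{(n_\ell)}\mathbb E_{\mathcal B}\prod_\ell\phi_{2n_\ell,\hat y_\ell}\big((A_\ell)_{S_\ell}\big)\Big\rangle,$$
where the sum runs over $0<\sum_\ell n_\ell\le D/2$. The summands are centered and mutually orthogonal.

Let $\mathcal B'$ be an independent key, with active sets $S'_\ell$, and put $j_\ell=|S_\ell\cap S'_\ell|$. By Lemmas 10 and 11, the squared norm of the sum is at most
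$$X=\sum_{(n_\ell)}\mathbb E\prod_\ell\Big(Ck^{1/(2q)}\,\frac{j_\ell+D}k\Big)^{n_\ell},$$
where now each $n_\ell$ is either zero or at least $2q$. This bound does not depend on $Y$. Cauchy–Schwarz therefore gives
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le X\operatorname{Var}_{\mathbb Q}(f).$$

Each $S'_\ell$ is a uniform $k$-subset, so it contains $r$ given coordinates with probability at most $p^r$. Expand $j_\ell^n$ as a sum over $n$-tuples from $S_\ell$. Each successive coordinate either repeats an earlier one, in at most $n$ ways, or is new, in at most $k$ ways of weight $p$. Hence $\mathbb Ej_\ell^n\le(pk+n)^n$.

With $n=\sum_\ell n_\ell\le D$, the inequalities of Hölder and Minkowski yield
$$\mathbb E\prod_\ell(j_\ell+D)^{n_\ell}\le(pk+2D)^n.$$
Put $z=Ck^{1/(2q)}(p+2D/k)$. If the constant in the definition of $\Delta$ is large enough, then $\Delta\le1$ implies $z\le1/2$ and $4Lz^{2q}\le\Delta$. We conclude that
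$$X\le\Big(1+\sum_{n\ge2q}z^n\Big)^L-1\le\exp(2Lz^{2q})-1\le\Delta.$$
Together with Appendix E.2, this proves Theorem 8. ∎
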